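# Thompson Sampling in Partially Observed Linear Contextual Bandits: A Regret Bound with One Gap per Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observed contextual bandit, a learner chooses among $N$ arms after seeing noisy $d$-dimensional measurements of their contexts. For arm-specific parameters, the known poly-logarithmic regret bounds of Thompson sampling depend on the smallest probability that an arm is optimal, which can be exponentially small in $N$. We remove this dependence for observations whose law is within a constant factor of a log-concave law, with arbitrary dependence across arms. We assign a gap $\gamma_i$ to each arm and prove that the regret is $\widetilde O(\min\{d\sum_i\gamma_i^{-1},\sqrt{NdT}\})$. The bound needs no margin condition and has no burn-in term, and the posterior is inflated only poly-logarithmically. On a family of Gaussian instances, we show that no policy improves the gap-dependent bound by more than logarithmic factors.

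## 1. Introduction

Contextual bandits model repeated decisions that are guided by side information. When each arm has its own parameter, an arm is learned only from the contexts in which it is chosen. Rarely optimal arms are therefore the main obstacle to a sharp analysis.

Thompson sampling (Thompson, 1933) explores by acting on a draw from a posterior distribution. Its standard frequentist analysis multiplies the posterior standard deviation by about $\sqrt d$ (Agrawal & Goyal, 2013), and some inflation is necessary for general action sets (Hamidi & Bayati, 2020b). This inflation costs a factor $\sqrt d$ in worst-case bounds and a factor $d$ in gap-dependent ones.

For fully observed contexts, logarithmic regret is known under a margin condition together with a lower bound on the information in each arm's optimality region (Goldenshluger & Zeevi, 2013; Bastani & Bayati, 2020). Song & Zhou (2022) obtain the rate $d\log T$ for two arms and leave the optimal dependence on the number of arms open. They and Liu & Song (2025) use log-concavity to verify conditions of this kind. Greedy policies succeed for suitably diverse contexts when there are two arms (Bastani et al., 2021) or one shared parameter (Kim & Oh, 2024).

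For partial observations, our starting point is Theorem 4.9 of Anonymous (2023). Let $p_{\min}$ be the smallest probability that an arm is optimal, $d_\mu$ the total number of parameters, and $d_y$ the observation dimension. With its margin constants suppressed, that theorem states the regret bound

$$\widetilde O\big(p_{\min}^{-1/2}N(d_\mu+\sqrt{d_yd_\mu})\big).$$

The later analysis of Park & Faradonbeh (2024) accounts for the burn-in period. It gives $\widetilde O(Nd^4p_{\min}^{-2}\kappa_0^{-5})$, where $\kappa_0$ is a normalized gap and the minimum is over arms that are sometimes optimal.

We replace these bounds by $\widetilde O(d\sum_i\gamma_i^{-1})$. Here $\gamma_i$ is the average lead of arm $i$ when it is optimal, or its distance from optimality if it almost never is. For independent Gaussian arms, this gives $\widetilde O(d\sum_i\|\eta_i\|^{-1})$ for arbitrary parameters $\eta_i$. For a context shared by all arms, the bound can be of order $d/p_{\min}$, and we prove that this cost is then unavoidable. The same run of the algorithm attains $\widetilde O(\sqrt{NdT})$, a rate known for elimination methods (Chu et al., 2011).

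The result has two costs. First, our distributional assumption does not cover all sub-Gaussian laws, although it covers the Gaussian sensing model, intercepts, and exponential tails. Second, our logarithmic exponents are large. The gain is in the dependence on the dimension, the number of arms, and the instance.

The proof has two new steps. A Brunn–Minkowski argument shows that the contexts in which an arm is chosen are informative about all but a negligible part of its optimality region. A one-round inequality then charges errors near a decision boundary to contexts far from it. The other ingredients are borrowed: comparison with an optimistic draw (Agrawal & Goyal, 2013), small-ball counting (Koltchinskii & Mendelson, 2015), online regression bounds (Azoury & Warmuth, 2001; Foster & Rakhlin, 2020), and bounding regret by a fraction of itself, as in Zimmert & Seldin (2021).

Section 2 sets up the model, Section 3 gives the policy, and Section 4 states the results. All proofs are in the Appendix.

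We write $\|f\|$ for the Euclidean norm, $\|f\|_B^2=f^\top Bf$, and $x_\pm=\max(\pm x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. A probability measure $\nu$ is *log-concave* if

$$\nu(K)\ge \nu(K_0)^{1-\alpha}\nu(K_1)^\alpha \tag{1}$$

for all $\alpha\in(0,1)$ and all Borel sets with $K\supseteq(1-\alpha)K_0+\alpha K_1$. Equivalently, $\nu$ has a log-concave density on some affine subspace (Borell, 1975).

## 2. Problem Formulation

There are $N\ge2$ arms. At time $t$, arm $i$ has a hidden context $x_i(t)$ and a reward $r_i(t)=x_i(t)^\top\mu_i+\varepsilon_i(t)$. The learner sees $y_i(t)=Ax_i(t)+\xi_i(t)\in\mathbb R^d$ for every $i$, chooses an arm $a(t)$, and receives its reward. Following Anonymous (2023), we express the reward through the observation:

$$r_i(t)=y_i(t)^\top\eta_i+\zeta_i(t). \tag{2}$$

If contexts and noises are independent centered Gaussians, with covariances $\Sigma_X$ for $x_i$ and $\Sigma_Y$ for $\xi_i$, then $\eta_i=(A\Sigma_XA^\top+\Sigma_Y)^{-1}A\Sigma_X\mu_i$. In that case $\zeta_i(t)$ is a centered Gaussian independent of the observations. For Gaussian contexts correlated across arms, (2) holds with $y_i(t)$ replaced by the conditional mean of $x_i(t)$ given all current observations.

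Let $y(t)=(y_1(t),\dots,y_N(t))$, and let $\mathscr F_{t-1}$ be the history before round $t$.

**Assumption 2.1.** There are $\kappa\ge1$ and a log-concave probability measure $\nu$ on $\mathbb R^{Nd}$ such that, for all $i$ and $t$:

1. The law of $y(t)$ given $\mathscr F_{t-1}$ lies between $\kappa^{-1}\nu$ and $\kappa\nu$.
2. $\kappa^{-1}I\preceq\mathbb E_\nu[y_iy_i^\top]\preceq\kappa I$ and $\|\eta_i\|\le\kappa$.
3. Given $\mathscr F_{t-1}$, $y(t)$, and the policy's random draws at time $t$, the mean of $e^{s\zeta_i(t)}$ is at most $e^{\kappa^2s^2/2}$ for all real $s$.

The measure $\nu$ may be degenerate, so a shared context $y_1=\dots=y_N$ is allowed. Define

$$m_i(y)=y_i^\top\eta_i,\qquad \Delta_i=\max_jm_j-m_i,\qquad g_i=m_i-\max_{j\ne i}m_j,\qquad G=\min_i|g_i|.$$

Thus $g_i$ is the signed lead of arm $i$, and $G$ is the difference between the two largest means. The regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_{a(t)}(y(t)).$$

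**Definition 2.2.** Let $p_i=\nu(g_i>0)$. The *gap* of arm $i$ is $\gamma_i=\max(\gamma_i^+,\gamma_i^-)$, where

$$\gamma_i^+=\mathbb E_\nu[g_i\mid g_i>0],\qquad \gamma_i^-=\sup\Big\{u>0:\nu(g_i>-u)\le\frac1{NT}\Big\}.$$

We set $\gamma_i^+=0$ if $p_i=0$, and $\sup\emptyset=0$.

In an ordinary multi-armed bandit ($d=1$, $y_i\equiv1$), the gap of a suboptimal arm is its usual suboptimality gap.

## 3. Reinforcement Learning Policy

The policy is Thompson sampling with one posterior per arm, as in Anonymous (2023) and Park & Faradonbeh (2024). We set the regularization parameter to $d$:

$$B_i(t)=dI+\sum_{\tau<t:\,a(\tau)=i}y_i(\tau)y_i(\tau)^\top,\qquad \widehat\eta_i(t)=B_i(t)^{-1}\sum_{\tau<t:\,a(\tau)=i}r_i(\tau)y_i(\tau). \tag{3}$$

**Algorithm 1** (with inflation $v$). For $t=1,2,\dots$:

1. Draw $\widetilde\eta_i(t)\sim\mathcal N(\widehat\eta_i(t),v^2B_i(t)^{-1})$ independently for $i=1,\dots,N$.
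2. Choose $a(t)\in\arg\max_iy_i(t)^\top\widetilde\eta_i(t)$, breaking ties by index.
3. Observe the reward and update (3).

The policy does not use $\nu$, the gaps, or the optimality probabilities.

## 4. Results

In the upper bounds, Assumption 2.1 is in force, and all constants depend only on $\kappa$. Fix a horizon $T$ and $\delta\in(0,1)$. For sufficiently large constants $C_0$ and $C_1$, we set

$$\ell=\log\frac{C_0NdT}{\delta}\qquad\text{and assume}\qquad v\ge\min\{C_1\sqrt{d\ell},\ \ell^8\}. \tag{4}$$

The notation $\widetilde O$ hides constants and powers of $\ell$.

### 4.1. Estimation accuracy and one-round regret

Suppressing the time index, put

$$s_i(y)=\|y_i\|_{B_i^{-1}},\qquad \widehat U_i(y)=y_i^\top(\widehat\eta_i-\eta_i),\qquad U_i(y)=y_i^\top(\widetilde\eta_i-\eta_i).$$

Given $\mathscr F_{t-1}$, let $\mathbf P_t$ and $\mathbf E_t$ describe one round in which $y$ is drawn from $\nu$, independently of the posterior samples. The chosen arm is denoted by $a$. Given $y$, we have $U_i=\widehat U_i+vs_iZ_i$ with independent standard normal $Z_i$. The true conditional law of the observation and the samples is within a factor $\kappa$ of $\mathbf P_t$.

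The first statement, which uses standard arguments, controls the error of each arm where it is chosen.

**Proposition 4.1.** *With probability at least $1-\delta/3$, for all $i$ and all $t\le T$,*

$$\|\widehat\eta_i(t)-\eta_i\|_{B_i(t)}\le C_1\sqrt{d\ell}, \tag{5}$$

*and for all $i$,*

$$\sum_{t=1}^T\mathbf E_t[U_i^2\,\mathbb 1(a=i)]\le Cv^2d\ell^4 .$$

The next theorem controls the error of each arm where it is optimal. Inequality (5) alone gives this conclusion only for $v\ge C_1\sqrt{d\ell}$.

**Theorem 4.2.** *With probability at least $1-\delta/3$, for all $t\le T$,*

$$\nu\big(\exists i:\ \Delta_i=0\text{ and }|\widehat U_i|>vs_i\big)\le e^{-4\ell}. \tag{6}$$

Once (6) holds, the regret of a round is bounded by squared errors on the chosen arm. No lower bound on the number of pulls of any arm is needed.

**Theorem 4.3.** *If (6) holds at time $t$, then for all $u>0$,*

$$\mathbf E_t[\Delta_a]\le C\ell^3\sum_{i=1}^N\frac{\mathbf E_t[U_i^2\,\mathbb 1(a=i)]}{\max(\gamma_i,u)}+Cu\,\nu(G\le u)+\frac{C\ell}T .$$

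### 4.2. Regret upper bound

These three statements yield the main result.

**Theorem 4.4.** *Under Assumption 2.1 and (4), with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}(T)\le C\inf_{u>0}\left\{v^2\ell^7\sum_{i=1}^N\frac{d}{\max(\gamma_i,u)}+Tu\,\nu(G\le u)\right\}.$$

**Corollary 4.5.** *Take $v=\ell^8$. With probability at least $1-\delta$, all of the following hold.*

1. *The regret is $\widetilde O(\min\{d\sum_i\gamma_i^{-1},\sqrt{NdT}\})$.*
2. *If $\nu(G\le u)\le c_*u$ for all $u>0$, the regret is $\widetilde O((Nd)^{2/3}(c_*T)^{1/3})$.*
3. *If $p_i>0$ and $\nu(m_i-m_j\le u\mid g_i>0)\le c_*u$ for all $i\ne j$ and $u>0$, the regret is $\widetilde O(c_*N^2d)$.*
4. *If $\nu$ is Gaussian and $\sigma_i^2=\mathrm{Var}_\nu(m_i\mid m_j,\ j\ne i)$, the regret is $\widetilde O(d\sum_i\sigma_i^{-1})$. For independent centered Gaussian arms, this is $\widetilde O(d\sum_i\|\eta_i\|^{-1})$.*

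The hypothesis of part 3 is the unnormalized form of the margin condition in Anonymous (2023). With $d_\mu=Nd$, part 3 is their bound without the factor $p_{\min}^{-1/2}$. The rate $T^{1/3}$ in part 2 also follows for optimistic and $\sqrt d$-inflated policies from Hamidi & Bayati (2020a), with a larger power of the dimension.

The improvement can be exponential. Take independent standard Gaussian observations, $\|\eta_1\|=1/N$, and $\|\eta_i\|=1$ for $i\ge2$. For a standard normal $Z$,

$$p_1=\mathbb E\,\Phi(Z/N)^{N-1}\le2^{1-N}\,\mathbb Ee^{|Z|}.$$

Both earlier bounds are therefore exponential in $N$, whereas part 4 gives $\widetilde O(Nd)$.

### 4.3. Regret lower bound

Let $d,N\ge3$. Suppose that all arms share an observation $y(t)\sim\mathcal N(0,I_d)$, drawn independently over time, and that the noises $\zeta_i(t)$ are independent standard normals. Let $\eta_1,\dots,\eta_N$ have norm at most $1/2$ and be the vertices of any convex polygon in the plane of the first two coordinates.

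Write $L_i$ for the length of the shorter edge at $\eta_i$. Write $\varrho$ for the least distance from a vertex to the line through an edge not containing it.

**Theorem 4.6.** *There are universal constants $C,c,c'>0$ with the following property. If $T\ge(CNd/\varrho)^C$, then for every policy there are parameters with $\max_i\|\eta_i'-\eta_i\|\le T^{-1/8}$ under which*

$$\mathbb E\,\mathrm{Regret}(T)\ \ge\ c\log T\sum_{i=1}^N\frac d{p_iL_i}\ \ge\ c'\log T\sum_{i=1}^N\frac d{\gamma_i'} .$$

*Here $p_i$ is computed under $\eta$, and $\gamma_i'$ is the gap under $\eta'$.*

These instances arise from noisy sensing. Take $A=I$, shared $x,\xi\sim\mathcal N(0,I/2)$, $\mu_i=2\eta_i'$, and $\varepsilon_i\sim\mathcal N(0,1-\|\eta_i'\|^2)$.

Theorem 4.4 is thus sharp up to logarithms near every such polygon, already at polynomial horizons. For the triangle with vertices $(\pm1/2,0)$ and $(0,\epsilon)$, both $p_{\min}$ and $\varrho$ have order $\epsilon$, and the lower bound has order $d\log T/p_{\min}$. So the cost of a rare arm depends on its geometry, and cannot be read from its probability alone.

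## 5. Conclusion

For nearly log-concave observations, Thompson sampling with poly-logarithmic inflation pays $\widetilde O(d/\gamma_i)$ for arm $i$. This holds for private, shared, and correlated contexts, including arms that are rarely or never optimal. The lower bound shows that the sum of these costs cannot be improved in general beyond logarithmic factors.

The correct logarithmic exponent remains open. So does the question of whether constant inflation gives the same bound in expectation.

## A. Appendix

Put $\omega=e^\ell=C_0NdT/\delta$ and $q=e^{-8\ell^2}$. The constants $c,C$ may change from line to line. No other constant depends on $C_0$, which is chosen last. We may therefore use inequalities that hold for large $\ell$, such as $C\ell^3\le\sqrt\omega$. In particular, a failure probability $C/\omega$ is at most $\delta/3$.

We use the following facts.

**(F1)** Log-concavity is preserved by linear maps and by conditioning on convex sets. If $g$ is concave, then $x\mapsto\nu(g>x)$ is a log-concave function. These statements follow from (1).

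**(F2)** If $X$ is a real log-concave variable with $\mathbb EX^2=\sigma^2$, then for $x>0$,

$$\mathbb P(|X|>x\sigma)\le Ce^{-cx},\qquad \mathbb P(|X|<x\sigma)\le Cx$$

(Borell, 1974; Carbery & Wright, 2001). In particular, $\nu(|f^\top y_i|>C\ell^2\|f\|)\le q$. For $\Delta_{\max}=\max_i\Delta_i$, a union bound gives

$$\nu(\Delta_{\max}>C\ell)\le\omega^{-3},\qquad \nu(\Delta_{\max}>C\ell^2)\le q,\qquad \mathbb E_\nu\Delta_{\max}^2\le C\ell^2. \tag{7}$$

**(F3)** A centered log-concave vector $X\in\mathbb R^n$ with identity covariance satisfies $\mathbb P(|\|X\|-\sqrt n|\ge\sqrt n/2)\le Ce^{-c\sqrt n}$ (Guédon & Milman, 2011). Hence, if $F$ has $n\ge\ell^5$ orthonormal columns,

$$\nu\big(c\sqrt n\le\|F^\top y_i\|\le C\sqrt n\big)\ge1-q. \tag{8}$$

To see this, choose an $(n-1)$-dimensional subspace of the column space that is orthogonal to $\mathbb E_\nu y_i$. The projection of $y_i$ onto it is centered, with covariance between $\kappa^{-1}I$ and $\kappa I$. Apply the cited bound after whitening, and use (F2) for the remaining coordinate.

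**(F4)** Let $X_t\in[0,M]$ be adapted. With probability at least $1-2e^{-x}$, for all $t$, each of $\sum_{\tau\le t}X_\tau$ and $\sum_{\tau\le t}\mathbb E[X_\tau\mid\mathscr F_{\tau-1}]$ is at most twice the other plus $2Mx$. This follows from the maximal inequality for nonnegative supermartingales and the bound $\mathbb Ee^{\pm X/M}\le\exp((e^{\pm1}-1)\mathbb EX/M)$.

### A.1. Proof of Proposition 4.1

With probability at least $1-C/\omega$, all arms and rounds satisfy $\|y_i(t)\|\le C\ell\sqrt d$ and $|Z_i|,|\zeta_i|\le C\sqrt\ell$. Fix $i$, omit its index, and let sums run over the rounds in which it is chosen. On this event, $1+s^2\le C\ell^2$ and

$$\sum\frac{s^2}{1+s^2}\le\sum\log(1+s^2)=\log\det\frac{B(T+1)}d\le Cd\ell. \tag{9}$$

Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\omega^{-2}$, at all times,

$$\|\widehat\eta-\eta\|_B\le\kappa\sqrt{4\ell+\log\det(B/d)}+\sqrt d\,\|\eta\|.$$

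Together with (9), this proves (5) and determines $C_1\ge1$.

By the Sherman–Morrison formula, a pull changes $\|\widehat\eta-\eta\|_B^2$ by

$$\frac{2\widehat U\zeta+s^2\zeta^2-\widehat U^2}{1+s^2}.$$

The initial value is at most $\kappa^2d$. The exponential supermartingale for sub-Gaussian noise gives, with probability at least $1-\omega^{-2}$,

$$\sum\frac{2\widehat U\zeta}{1+s^2}\le\frac12\sum\frac{\widehat U^2}{1+s^2}+C\ell.$$

Telescoping and using (9), we get $\sum\widehat U^2/(1+s^2)\le Cd\ell^2$. Therefore

$$\sum U^2\le2\sum\widehat U^2+Cv^2\ell\sum s^2\le Cv^2d\ell^4 .$$

It remains to pass to conditional expectations. Under (5), $U_i^2\le C(d\ell+v^2Z_i^2)\|y_i\|^2/d$. For $M=Cv^2d\ell^3$, (F2) then gives $\mathbf P_t(U_i^2>M)\le\omega^{-2}$ and $\mathbf E_tU_i^4\le M^2$. Hence $\mathbf E_t[U_i^2\mathbb 1(U_i^2>M)]\le M/\omega$. Apply (F4) to $\min(U_i^2,M)\mathbb 1(a(t)=i)$ with $x=2\ell$, and take a union bound over the arms. ∎

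### A.2. Proof of Theorem 4.2

If $v\ge C_1\sqrt{d\ell}$, the claim follows from (5) and the Cauchy–Schwarz inequality. Otherwise (4) implies

$$v\ge\ell^8,\qquad d\ge\ell^{14},$$

which we assume in this subsection. Let $n_i(t)$ be the number of pulls of arm $i$ before time $t$, and put

$$\epsilon(n)=\sqrt{\frac d{d+n}},\qquad \epsilon_i=\epsilon(n_i(t)),\qquad k=\lceil\ell^5\rceil,\qquad h=10^{-3}\ell^{-3}.$$

The first lemma shows that slightly relaxing all comparisons at most doubles the chance that an arm wins.

**Lemma A.1.** *Let $X_1,\dots,X_N$ be independent normal variables with standard deviations $\sigma_j>0$. Then*

$$\mathbb P\big(X_j-X_i\le h(\sigma_i+\sigma_j)\ \ \forall j\ne i\big)\le2\,\mathbb P(X_j<X_i\ \ \forall j\ne i)+2q.$$

*Proof.* Let $H=-\log\Phi$. We first check that $-H'(x)\le2(1+x_+)H(x)$, using the Mills bound $\phi(x)\le(1+|x|)\Phi(-|x|)$. For $x\ge0$, the claim follows from $\Phi\ge1/2$ and $H\ge1-\Phi$. For $x<0$, it follows from $1+|x|\le2\log2+x^2\le2H(x)$.

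Consequently $H(x)\le e^{14h\ell}H(x+h)$ for $x\le5\ell$. For $x>5\ell$, we have $H(x)\le e^{-12\ell^2}$. So if $\sum_jH(x_j+h)\le8\ell^2$, then $\sum_jH(x_j)\le\sum_jH(x_j+h)+1/4$. In all cases,

$$\prod_{j\ne i}\Phi(x_j+h)\le e^{1/4}\prod_{j\ne i}\Phi(x_j)+q.$$

Put $x_j(z)=(\mathbb EX_i+\sigma_iz-\mathbb EX_j)/\sigma_j$. The two probabilities in the lemma equal

$$\int\phi(z-h)\prod_{j\ne i}\Phi(x_j(z)+h)\,dz\qquad\text{and}\qquad\int\phi(z)\prod_{j\ne i}\Phi(x_j(z))\,dz.$$

For $z\le5\ell$, we have $\phi(z-h)\le e^{1/4}\phi(z)$. The range $z>5\ell$ contributes at most $q$ to the first integral. Since $e^{1/2}<2$, the lemma follows. ∎

The second lemma shows that only a few directions can be poorly explored.

**Lemma A.2.** *There is a constant $c_1\in(0,1]$ such that, with probability at least $1-C/\omega$, the following hold for all $i$ and $t\le T$, where $n=n_i(t)$:*

1. *$\operatorname{tr}B_i\le Cd(d+n)$.*
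2. *$\nu(s_i<c_1\epsilon_i)\le q$.*
3. *The $k$-th smallest eigenvalue $\lambda_k$ of $B_i$ is at least $c(d+n)/\ell^6$.*

*Proof.* By (8), all observations satisfy $\|y_i(t)\|\le C\sqrt d$ with the required probability. This gives part 1. At least $d/2$ eigenvalues are then at most $2C(d+n)$. Applying (8) to their eigenvectors gives part 2.

For part 3, take a $c'/\sqrt d$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns, where $c'$ is a small constant. Its log-cardinality is at most $Cdk\ell$. By (8), (F4), and a union bound, every net point $F$ satisfies $\|F^\top y_i(t)\|\ge c\sqrt k$ in all but $Cdk\ell$ rounds. Since $\|y_i(t)\|\le C\sqrt d$, the same holds for every $F$ with orthonormal columns, after halving $c$.

If $n\ge2Cdk\ell$, let $F$ consist of the bottom $k$ eigenvectors. Then $k\lambda_k\ge\operatorname{tr}(F^\top B_iF)\ge cnk$. For smaller $n$, use $\lambda_k\ge d\ge c(d+n)/(k\ell)$. ∎

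For $\Lambda\ge1$ and $\varphi>0$, let $\mathcal H(\Lambda,\varphi)$ be the event that

$$\mathbf P_t\big(\exists j:\ |U_j|>\Lambda v\epsilon_j+\Delta_j\big)\le\varphi\qquad\text{for all }t\le T.$$

Also define the deterministic weight

$$W_{i,n}(y)=\Lambda+\frac{\Delta_i(y)}{v\,\epsilon(n)}.$$

The third lemma is the central step. It bounds any linear function on new contexts by its size on the chosen ones.

**Lemma A.3.** *Fix $\Lambda\in[1,\omega]$ and $\varphi\in[q,\omega^{-4}]$. Outside an event of probability $\omega^{-2}$, the following implication holds. If $\mathcal H(\Lambda,\varphi)$ and the conclusions of Lemma A.2 hold, then for all $i$, $t\le T$, and $f\in\mathbb R^d$, with $n=n_i(t)$,*

$$\nu\left(|f^\top y_i|>C\ell^3\,\frac{\|f\|_{B_i(t)}}{\sqrt{d+n}}\,W_{i,n}(y)\right)\le2\omega^2\varphi. \tag{10}$$

*Proof. Step 1: a set on which $f$ is large.* Fix $i$, an integer $0\le n\le T$, and a unit vector $f$. Write $W=W_{i,n}$. Choose a deterministic quantile $Q\ge0$ such that

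$$\nu(|f^\top y_i|>QW)\le\omega^2\varphi\le\nu(|f^\top y_i|\ge QW).$$

By (7), $1\le W\le\omega^2$ outside a set of measure $q$. Split this range into at most $4\ell$ dyadic intervals, and split according to the sign of $f^\top y_i$. After replacing $f$ by $-f$ if necessary, we find $w\ge1$ such that

$$D=\{y:f^\top y_i\ge Qw,\ W\le2w\}\qquad\text{satisfies}\qquad\nu(D)\ge\frac{\omega^2\varphi-q}{8\ell}\ge2\omega\varphi.$$

Put $\alpha=c_1h/(4w)$ and $\rho=\alpha Qw/2=c_1hQ/8$.

*Step 2: one round.* Consider a round $\tau\le T$ with $n_i(\tau)\le n$, so that $\epsilon_i\ge\epsilon(n)$. Fix the posterior samples, and write $\widetilde m_j(y)=y_j^\top\widetilde\eta_j$. Define

$$K_0=\{y:a=i,\ |f^\top y_i|<\rho\},$$

$$K_1=\{y\in D:|U_j|\le\Lambda v\epsilon_j+\Delta_j\ \ \forall j\},$$

$$K=\{y:f^\top y_i\ge\rho,\ \ \widetilde m_j-\widetilde m_i\le c_1hv(\epsilon_i+\epsilon_j)\ \ \forall j\}.$$

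On $K_0$, we have $\widetilde m_j-\widetilde m_i\le0$. On $K_1$,

$$\widetilde m_j-\widetilde m_i=(U_j-\Delta_j)-U_i+\Delta_i\le\Lambda v(\epsilon_i+\epsilon_j)+2\Delta_i\le4wv(\epsilon_i+\epsilon_j).$$

The functions $\widetilde m_j$ and $f^\top y_i$ are linear in $y$, so $(1-\alpha)K_0+\alpha K_1\subseteq K$.

By $\mathcal H(\Lambda,\varphi)$ and Markov's inequality, $\nu(K_1)\ge\omega\varphi\ge q$ with probability at least $1-1/\omega$ over the samples. For such samples, (1) gives $\nu(K)\ge q^\alpha\nu(K_0)\ge\nu(K_0)/2$. Averaging over the samples,

$$\mathbf P_\tau(a=i,\ |f^\top y_i|<\rho)\le2\,\mathbf P_\tau(y\in K)+1/\omega .$$

Now condition on $y$ instead. Outside a set of measure $Nq$, the $\widetilde m_j$ are independent normals with standard deviations at least $c_1v\epsilon_j$. Lemma A.1 gives

$$\mathbf P_\tau(y\in K)\le2\,\mathbf P_\tau(a=i,\ |f^\top y_i|\ge\rho)+(N+2)q.$$

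Combining the last two displays,

$$\mathbf P_\tau(a=i)\le5\,\mathbf P_\tau(a=i,\ |f^\top y_i|\ge\rho)+2/\omega. \tag{11}$$

*Step 3: summing over rounds.* Take a $1/T$-net of the unit sphere with at most $(3T)^d$ points. For every $i$, $n$, and net point $f$, apply (F4) with $x=Cd\ell$ to the indicators of the two events in (11). The threshold $\rho$ is deterministic, so these applications involve no conditioning on $\mathcal H(\Lambda,\varphi)$. They hold together with probability at least $1-\omega^{-2}$.

For $n=n_i(t)$, inequality (11) applies to every $\tau<t$. Using Assumption 2.1(1), we obtain

$$n\le C\,\#\{\tau<t:a(\tau)=i,\ |f^\top y_i(\tau)|\ge\rho\}+Cd\ell.$$

Suppose $n\ge2Cd\ell$. Then $\|f\|_{B_i}^2\ge cn\rho^2$, and so $Q\le C\ell^3\|f\|_{B_i}/\sqrt{d+n}$. This proves (10) for net points, with exceptional measure $\omega^2\varphi$.

For another unit vector $f$, take a net point $f'$ within distance $1/T$. Since $d\le n\le T$, the trace bound gives $\|f-f'\|_{B_i}^2\le Cd\le C\|f\|_{B_i}^2$. Thus $\|f'\|_{B_i}\le C\|f\|_{B_i}$. Moreover, outside a set of measure $q$,

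$$|(f-f')^\top y_i|\le C\ell^2/T\le C\ell^2\|f\|_{B_i}/\sqrt{d+n}.$$

As $W\ge1$, (10) follows for unit vectors, and then for all $f$ by homogeneity.

Finally, suppose $n<2Cd\ell$. Outside a set of measure $q$, (F2) gives directly

$$|f^\top y_i|\le C\ell^2\|f\|\le C\ell^{5/2}\|f\|_{B_i}/\sqrt{d+n}.\qquad∎$$

*Completion of the proof.* Work on the events of (5) and Lemma A.2. We start from a crude bound and improve it repeatedly.

For each $j$, outside $\mathbf P_t$-probability $Cq$, we have $|\widehat U_j|\le C\ell^2\|\widehat\eta_j-\eta_j\|\le C\ell^{5/2}$ and $vs_j|Z_j|\le Cv\ell$. Since $\omega\epsilon_j\ge\sqrt\omega$, the event $\mathcal H(\omega,\omega q)$ holds.

Next suppose that (10) holds for a pair $(\Lambda,\varphi)$. Write $\widetilde\eta_j-\widehat\eta_j=f_1+f_2$, where $f_1$ is the projection onto the bottom $k$ eigenvectors of $B_j$. Then $\|f_1\|_{B_j}^2/v^2$ is chi-squared with $k$ degrees of freedom. Hence $\|f_1\|_{B_j}\le Cv\sqrt k$ outside probability $q$.

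The vector $f=\widehat\eta_j-\eta_j+f_1$ is independent of $y$ under $\mathbf P_t$. By (5) and (10), outside probability $2\omega^2\varphi+q$,

$$|f^\top y_j|\le C\left(\frac{\ell^{7/2}}v+\frac{\ell^{11/2}}{\sqrt d}\right)(\Lambda v\epsilon_j+\Delta_j)\le\frac{\Lambda v\epsilon_j+\Delta_j}4 .$$

Given $y$, the variable $f_2^\top y_j$ is centered normal with variance at most $v^2\|y_j\|^2/\lambda_k$. By (8) and Lemma A.2, there is a constant $C_2\ge1$ such that $|f_2^\top y_j|\le C_2\ell^4v\epsilon_j$ outside probability $Cq$. A union bound over $j$ shows that

$$\mathcal H(\Lambda/2,\ \omega^3\varphi)\text{ holds, provided }\Lambda\ge4C_2\ell^4.$$

Alternate this implication with Lemma A.3 along the deterministic sequence

$$\Lambda_r=2^{-r}\omega,\qquad\varphi_r=\omega^{3r+1}q,\qquad r=0,1,\dots$$

Stop at the first $r$ with $\Lambda_r<4C_2\ell^4$. Then $r\le2\ell$, so $\varphi_r\le e^{\ell-2\ell^2}\le\omega^{-8}$ throughout. The exceptional events of Lemma A.3 have total probability at most $1/\omega$.

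Apply (10) at the last stage to $f=\widehat\eta_i-\eta_i$. Where $\Delta_i=0$, and outside a set of measure $2\omega^{-6}+q$,

$$|\widehat U_i|\le C\ell^{15/2}\epsilon_i\le c_1v\epsilon_i\le vs_i .$$

A union bound over $i$ proves (6). ∎

### A.3. Proof of Theorem 4.3

**Lemma A.4.** *Suppose $p_i>0$. Write $p=p_i$, $\gamma=\gamma_i^+$, and $S(x)=\nu(g_i>x)$. Then*

$$S(\gamma/2)\ge p/e,\qquad S(-x)\le pe^{2x/\gamma}\ \ (x\ge0),\qquad \nu(|g_i|\le x)\le5px/\gamma\ \ (0\le x\le\gamma/2).$$

*Moreover, $\gamma_i\le C\ell$ for every arm, whether or not $p_i>0$.*

*Proof.* The function $g_i$ is concave, so $\log S$ is concave by (F1). If $S(\gamma/2)<p/e$, then $S(x)\le pe^{-2x/\gamma}$ for $x\ge\gamma/2$. This would give

$$p\gamma=\int_0^\infty S(x)\,dx\le\frac{p\gamma}2+\frac{p\gamma}{2e},$$

a contradiction. Concavity now yields $S(x)\ge pe^{-2x/\gamma}$ on $[0,\gamma/2]$ and $S(-x)\le pe^{2x/\gamma}$ for $x\ge0$. Hence $\nu(|g_i|\le x)\le2p\sinh(2x/\gamma)\le5px/\gamma$ on $[0,\gamma/2]$.

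By (7), $\nu(g_i>-C\ell)\ge3/4$, so $\gamma_i^-\le C\ell$. If $\gamma\ge2C\ell$, the bound on $S(-C\ell)$ gives $p\ge3/(4e)$. Then $\gamma\le\mathbb E_\nu\Delta_{\max}/p\le C'\ell$. ∎

*Step 1: charging the chosen arm.* Put $b=10\sqrt\ell$ and

$$\Psi=bU_a\,\mathbb 1(|g_a|\le bU_a)\ge0.$$

Fix $y$ outside the set in (6). Let $i$ be an optimal arm and $\sigma=vs_i(y)$, so that $U_i\ge(Z_i-1)\sigma$.

If $a\ne i$, then $g_i\le\Delta_a=|g_a|\le U_a-U_i$. If also $U_a\ge-U_i$, this gives $\Delta_a\le\Psi$. If instead $U_a<-U_i$, it gives $g_i\le\Delta_a\le b\sigma$, unless $Z_i<1-b/2$. Therefore

$$\Delta_a\le\Psi+b\sigma\,\mathbb 1(g_i\le b\sigma)+\Delta_{\max}\mathbb 1(Z_i<1-b/2).$$

On the event $Z_i\ge2$, we have $U_a\ge U_i+\Delta_a\ge\sigma+\Delta_a$. On this event $\Psi\ge b\sigma\mathbb 1(g_i\le b\sigma)$, both when $a=i$ and when $a\ne i$. The event has probability $\Phi(-2)>1/44$. Integrating over $y$, and using (6) and (7) for the exceptional terms,

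$$\mathbf E_t\Delta_a\le45\,\mathbf E_t\Psi+C\ell/\omega. \tag{12}$$

*Step 2: splitting by size.* Let $\theta=1/100$. If $bU_a\le\theta u$, then $\Psi\le u\mathbb 1(G\le u)$. If $bU_a>\theta\max(\gamma_a,u)$, then $\Psi\le b^2U_a^2/(\theta\max(\gamma_a,u))$. Both contributions have the required form. The remainder is at most $\sum_{j:\gamma_j>u}J_j$, where

$$J_j=\mathbf E_t\big[bU_j\,\mathbb 1(|g_j|\le bU_j\le\theta\gamma_j)\big].$$

If $\gamma_j=\gamma_j^-$, Definition 2.2 gives $J_j\le\gamma_j/(NT)\le C\ell/(NT)$.

*Step 3: moving away from the boundary.* Suppose $\gamma_j=\gamma_j^+=\gamma$, and write $p=p_j$. Fix the posterior samples, so that $U_j$ is linear in $y$. The set $K=\{g_j>-\gamma\}$ is convex, and $\nu(K)\le e^2p$. Put

$$\sigma^2=\mathbb E_\nu[U_j^2\mid K],\qquad z=\min(Cb\ell\sigma,\ \theta\gamma).$$

By (F1) and (F2), $\nu(|U_j|>C\ell\sigma\mid K)\le1/\omega$. Lemma A.4 then gives

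$$\int bU_j\,\mathbb 1(|g_j|\le bU_j\le\theta\gamma)\,d\nu\le\frac{5pz^2}\gamma+\frac{e^2p\gamma}\omega .$$

For a small constant $c$, Lemma A.4 and the small-ball bound in (F2) show that

$$D=\{g_j>\gamma/2,\ |U_j|\ge c\sigma\}\qquad\text{has}\qquad\nu(D)\ge p/(2e).$$

On $D\cap\{a=j\}$, we have $z^2\le C\ell^3U_j^2$. On $D\cap\{a\ne j\}$, we have $\Delta_a>\gamma/2$, so $z^2/\gamma\le2\theta^2\Delta_a$. Insert these bounds into $5pz^2/\gamma\le10e\int_D(z^2/\gamma)\,d\nu$ and average over the samples:

$$J_j\le\frac{C\ell^3}{\gamma_j}\mathbf E_t[U_j^2\mathbb 1(a=j)]+20e\theta^2\,\mathbf E_t[\Delta_a\mathbb 1(g_j>0)]+\frac{e^2p_j\gamma_j^+}\omega .$$

The events $\{g_j>0\}$ are disjoint, and $\sum_jp_j\gamma_j^+\le C\ell$. Since $45\cdot20e\theta^2<1/2$, the sum of the middle terms can be absorbed into the left side of (12). ∎

### A.4. Proof of Theorem 4.4

By (7) and (F4), with probability at least $1-\delta/3$, every round has regret at most $C\ell$ and

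$$\mathrm{Regret}(T)\le2\kappa\sum_{t=1}^T\mathbf E_t\Delta_a+C\ell^2.$$

Intersect this event with those of Proposition 4.1 and Theorem 4.2. Summing Theorem 4.3 over $t$ gives the claimed bound for every $u>0$, with an extra term $C\ell^2$.

For $u\le C\ell$, the first term of the bound absorbs this extra term, because $\gamma_i\le C\ell$. For larger $u$, we have $\nu(G\le u)\ge1/2$, and the claim follows from $\mathrm{Regret}(T)\le C\ell T$. ∎

### A.5. Proof of Corollary 4.5

For part 1, let $u\downarrow0$ or take $u=\sqrt{Nd/T}$. For part 2, take $u=(Nd/(c_*T))^{1/3}$. For part 3, a union bound gives $\nu(g_i\le u\mid g_i>0)\le Nc_*u$, so $\gamma_i^+\ge1/(2Nc_*)$.

For part 4, write $g_i=\sigma_iZ+V$, where $Z$ is standard normal and independent of $V$. Let $S(x)=\nu(g_i>x)$. A Gaussian shift and Hölder's inequality give, for $r>1$ and $\beta>0$,

$$S(x-\beta\sigma_i)=\mathbb E\big[\mathbb 1(g_i>x)e^{\beta Z-\beta^2/2}\big]\le S(x)^{1-1/r}e^{(r-1)\beta^2/2}.$$

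If $p_i\le e^{-1}(NT)^{-2}$, take $x=0$, $\beta=1$, and $r=2$. Then $S(-\sigma_i)\le1/(NT)$, so $\gamma_i^-\ge\sigma_i$.

Otherwise $p_i\ge e^{-3\ell}$. Take $r=\ell$, $\beta=\ell^{-1/2}$, and $x=\beta\sigma_i$. Then $S(\beta\sigma_i)\ge(p_ie^{-1/2})^{\ell/(\ell-1)}\ge cp_i$, so $\gamma_i^+\ge c\sigma_i/\sqrt\ell$.

In both cases part 1 applies. For independent centered arms, $\sigma_i\ge\|\eta_i\|/\sqrt\kappa$. ∎

### A.6. Proof of Theorem 4.6

As in Goldenshluger & Zeevi (2013), we bound a Bayes risk from below. Here $o(1)$ denotes a quantity bounded by $(CNd/\varrho)^CT^{-c}$ for universal constants. The condition on $T$ makes it smaller than any required fixed power of $\varrho/(Nd)$. Unprimed quantities refer to $\eta$, and primed ones to $\eta'$.

*Step 1: the gaps.* The exterior angle at $\eta_i$ is $2\pi p_i$, and all edges have length at most one. Hence $L_i\ge\varrho$ and $p_i\ge\varrho/(2\pi)$.

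Let $\eta_+$ and $\eta_-$ be the neighbors of $\eta_i$. Every other vertex has the form $\eta_i+a_+(\eta_+-\eta_i)+a_-(\eta_--\eta_i)$, with $a_\pm\ge0$ and $a_++a_-\ge1$. So on $\{g_i>0\}$, we have $g_i=\min_\pm y^\top(\eta_i-\eta_\pm)$. Bounding the two normal densities gives $\nu(0<g_i\le x)\le x/L_i$. It follows that

$$\gamma_i^+\ge p_iL_i/2.$$

If $\max_j\|\eta_j'-\eta_j\|\le T^{-1/8}$, then $\mathbb E|g_i'-g_i|=o(1)$. Therefore $\mathbb E(g_i')_+\ge p_i\gamma_i^+/2$. By Lemma A.4,

$$\nu(g_i'>0)\le\nu(g_i>-\gamma_i^+/2)+o(1)\le3p_i.$$

Thus $\gamma_i'\ge p_iL_i/12$, which proves the second inequality of the theorem.

*Step 2: the prior.* Write $y=(w,z)$ with $w\in\mathbb R^2$ and $z\in\mathbb R^{d-2}$. Let $\eta_i'=\eta_i+(0,\vartheta_i)$, where the $\vartheta_i\sim\mathcal N(0,T^{-1/2}I)$ are independent. Given the history before round $t$, they remain independent Gaussians. Denote their means by $\widehat\vartheta_i$. Their precision matrices are

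$$\Gamma_i=\sqrt T\,I+\sum_{\tau<t:\,a(\tau)=i}z(\tau)z(\tau)^\top .$$

We may assume that the Bayes regret is at most $T^{1/3}$, since otherwise it already exceeds the desired bound.

Fix $t\in[T^{2/3},T]$. In a round in which arm $i$ is chosen, at least one of the following occurs:

- $g_i>-\gamma_i^+/2$;
- $|g_i'-g_i|\ge\gamma_i^+/4$;
- the regret of the round is at least $\gamma_i^+/4$.

The first event is independent of $z$ and has probability at most $ep_i$. By Markov's inequality, the other two have probability $o(1)$ on average over $\tau<t$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\operatorname{tr}\Gamma_i\le(d-2)(ep_i+o(1))t\le3(d-2)p_it.$$

With probability at least $1/2$, we then have $\operatorname{tr}\Gamma_i^{-1}\ge(d-2)^2/\operatorname{tr}\Gamma_i\ge(d-2)/(6p_it)$.

Put $s^2=z(t)^\top\Gamma_i^{-1}z(t)$. Given $\Gamma_i$, its mean is $\operatorname{tr}\Gamma_i^{-1}$ and its second moment is at most $3(\operatorname{tr}\Gamma_i^{-1})^2$. The Paley–Zygmund inequality yields

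$$\mathbb P\Big(s^2\ge\frac{d-2}{12p_it}\Big)\ge\frac1{24}. \tag{13}$$

*Step 3: the cost of uncertainty.* At most one $g_i'$ is positive, so

$$2\Delta_{a(t)}'\ge\sum_iR_i,\qquad R_i=(g_i')_+\mathbb 1(a(t)\ne i)+(g_i')_-\mathbb 1(a(t)=i). \tag{14}$$

Condition on the history, $y(t)$, $a(t)$, and all $\vartheta_j$ with $j\ne i$. Then $g_i'\sim\mathcal N(\widehat g,s^2)$, where

$$\widehat g=\min_{j\ne i}(m_i+\beta_i-m_j-\beta_j),\qquad\beta_i=z^\top\widehat\vartheta_i,\qquad\beta_j=z^\top\vartheta_j\ \ (j\ne i).$$

Whichever arm is chosen, the conditional mean of $R_i$ is at least $cs\,\mathbb 1(|\widehat g|\le s)$.

The pair $(\beta,s)$ is independent of $w(t)$, and $\mathbb E[\|\beta\|^2+s^2]\le(N+1)d/\sqrt T$. So the event $\mathcal E=\{\max(\|\beta\|,s)\le\varrho^2/8\}$ has probability $1-o(1)$.

Let $j$ be a neighbor of $i$ at distance $L_i$. Choose orthonormal planar coordinates such that $m_i-m_j=L_iw_1$ and the second axis is the outer normal of that edge. On $\mathcal E$, consider the event

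$$w_2\ge1,\qquad|L_iw_1+\beta_i-\beta_j|\le s.$$

It confines $w_1$ to an interval of length $2s/L_i$ inside $[-\varrho/2,\varrho/2]$. Its conditional probability given $(\beta,s)$ is therefore at least $cs/L_i$. On this event, every other vertex $j'$ satisfies

$$m_i+\beta_i-m_{j'}-\beta_{j'}\ge\varrho w_2-|w_1|-\varrho^2/4\ge0,$$

so $|\widehat g|\le s$. Together with (13), this gives

$$\mathbb ER_i\ge\frac c{L_i}\,\mathbb E[s^2\mathbb 1_{\mathcal E}]\ge\frac{cd}{p_iL_it}.$$

Summing (14) over $t\in[T^{2/3},T]$ shows that the Bayes regret is at least $cd\log T\sum_i(p_iL_i)^{-1}$.

*Step 4: localization.* The prior probability that $\max_i\|\vartheta_i\|>T^{-1/8}$ is at most $2Nd\exp(-T^{1/4}/(2d))\le T^{-4}$. The expected regret under $\eta'$ is at most $2T\sum_i\|\eta_i'\|$. By the Cauchy–Schwarz inequality, these parameters contribute at most $CN/T$ to the Bayes regret. Hence some $\eta'$ with $\max_i\|\eta_i'-\eta_i\|\le T^{-1/8}$ satisfies the first inequality of the theorem. ∎
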